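# Sharp Limits on When Asymptotic Minimaxity Implies Asymptotic Bayes Optimality for Normal Scale Mixture Priors Under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Chakrabarti proved that suitably tuned horseshoe-type priors are optimal for sparse normal means in two senses. The Bayes estimate attains the minimax $l_2$ risk with the exact constant, and the test that rejects when the posterior shrinkage weight exceeds $1/2$ is asymptotically Bayes optimal under sparsity (ABOS). We study how far the second property follows from the first when nothing is assumed about the shape of the prior. We allow all exchangeable normal scale mixtures, changing freely with the dimension $n$, and we assume that the expected number of signals satisfies $q\to\infty$ and $q=o(n)$. For priors with independent coordinates, exact minimaxity makes the test ABOS at every cut-off below $1/2$, and $1/2$ is the first cut-off at which this fails. We find the exact worst-case ratio of Bayes risks at every cut-off, and the exact exponent in the bound on the total posterior variance that restores optimality.

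We then turn to hierarchical priors that are exactly minimax at every sparsity level proportional to $q$. Suppose that the shrinkage weights increase with the magnitudes of all the observations, as they do for the horseshoe with any hyperprior. Then a total posterior variance of $o(q\log^2(n/q))$ forces the number of errors to match the oracle risk in probability. The horseshoe with a two-point hyperprior shows that this order cannot be relaxed. Without monotonicity the conclusion fails even when the total posterior variance is below the minimax rate. The type II error can then exceed that of the oracle by a factor of order $C^{-1/6}$ as the difficulty parameter $C$ of the testing problem tends to zero, and this order is the worst possible.

**Keywords:** minimaxity, ABOS, normal scale mixtures, shrinkage weight, posterior spread, horseshoe.

## 1. Introduction

In many high-dimensional problems only a few parameters differ from zero, and one wants both to estimate them and to find out which they are. A two-groups prior supplies a posterior mean for the first task and inclusion probabilities for the second. A continuous one-group prior has no inclusion probabilities. Carvalho et al. (2010) proposed using in their place the shrinkage weight, the factor by which the Bayes estimate multiplies an observation. They declare a signal when this weight exceeds $1/2$.

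Both uses of one-group priors have been studied closely. Van der Pas et al. (2014) obtained the minimax estimation rate for the horseshoe. Datta and Ghosh (2013) and Ghosh et al. (2016) showed that the induced tests come within a constant factor of the Bayes oracle of Bogdan et al. (2011). Ghosh and Chakrabarti (2015) obtained the exact constants in both problems for horseshoe-type priors. They derived both results from versions of one lemma, and they suggested that both should extend to wider classes of priors.

Later work has proceeded through conditions on the form of the prior. Van der Pas et al. (2016) gave general sufficient conditions on a scale mixture for the minimax rate. Salomond (2017) bounded the testing risk under conditions of the same kind, and among general results his is the closest to ours. Song (2020) and Han (2026) studied sharp estimation constants under polynomial tails. Hyperpriors and data-driven global parameters are treated by van der Pas et al. (2017), Paul and Chakrabarti (2022), Paul et al. (2025) and Banerjee et al. (2026).

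This leaves open whether the two optimality properties are separate facts at all. Does a prior that estimates optimally have to test optimally? For general estimators there is no such link. False discovery rate thresholding can be exactly minimax while a fixed fraction of its discoveries are false (Abramovich et al., 2006). Song and Cheng (2018) study the opposite question of how few false discoveries a minimax estimator can make.

We show that for normal scale mixtures there is a link, and we locate where it breaks in three nested classes of exchangeable priors. Let $q$ be the expected number of signals, with $q\to\infty$ and $q=o(n)$. Suppose that the Bayes estimate is exactly minimax at all sparsity levels proportional to $q$.

1. **Independent coordinates.** Every cut-off $c<1/2$ gives an ABOS test, with no further assumption. At $c=1/2$ the threshold of the test can be twice that of the oracle, and asymptotically no larger. A total posterior variance of at most $n(q/n)^{\gamma}$, where $1/2\le\gamma\le1$, guarantees ABOS if and only if $c<\gamma$.
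2. **Monotone hierarchical priors.** This class contains the usual global-local priors with arbitrary hyperpriors. A total posterior variance of $o(q\log^2(n/q))$ guarantees that the number of errors matches the oracle risk in probability. No positive constant multiple of $q\log^2(n/q)$ does.
3. **General hierarchical priors.** A total posterior variance below the minimax rate does not suffice. We find the exact order of the worst type II error when the signals are strong.

The positive results use no condition on tails, poles or regular variation. In particular, when $q\to\infty$ the ABOS theorem of Ghosh and Chakrabarti (2015) for a tuned global parameter is a consequence of their estimation theorems. Our examples mark the limits of such an extension. The priors in these examples depend on $n$.

Section 2 describes the two problems and the class of priors. Section 3 treats independent priors, Section 4 treats hierarchical priors, and Section 5 is a discussion. All proofs are in the Appendix.

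### Notations and Definition

We write $A_n\lesssim B_n$ for $A_n=O(B_n)$, $A_n\asymp B_n$ if also $B_n\lesssim A_n$, and $A_n\sim B_n$ if $A_n/B_n\to1$. "With high probability" means with probability tending to one. The letter $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. The vector $x$ without its $i$-th coordinate is $x_{-i}$.

**Definition 1.1.** A density on $(0,\infty)$ is of *horseshoe type* if it is proportional to $t^{-3/2}L(t)$, where $L$ is positive and bounded and has a positive limit at infinity.

## 2. Estimation and Testing of Sparse Normal Means Under General Normal Scale Mixtures

We observe $X_i=\theta_i+Z_i$ for $i=1,\dots,n$, where the $Z_i$ are independent standard normal variables. In the testing problem the means are generated by the two-groups model

$$\theta_i\overset{iid}{\sim}(1-p)\delta_0+pN(0,\psi^2),\tag{2.1}$$

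and we test $H_{0i}:\theta_i=0$ for each $i$. Put

$$q=np,\qquad \ell=\log(1/p),\qquad \zeta=\sqrt{2\ell}.$$

The following assumption is in force throughout. It is the scheme of Bogdan et al. (2011) for equal losses, with a growing number of signals.

**Assumption 2.1.** As $n\to\infty$, we have $p\to0$, $q\to\infty$ and $\zeta^2/\psi^2\to C\in(0,\infty)$.

Define $\beta(u)=2\Phi(u\sqrt C)-1$. This is the limiting probability that a signal satisfies $|X_i|\le u\zeta$, and also that it satisfies $|\theta_i|\le u\zeta$. Bogdan et al. (2011) showed that the smallest possible expected number of misclassified hypotheses satisfies

$$R^{BO}\sim q\,\beta(1).\tag{2.2}$$

The priors used for inference have the form

$$\theta_i\mid\sigma_1,\dots,\sigma_n\sim N(0,\sigma_i^2)\ \text{ independently},\qquad(\sigma_1^2,\dots,\sigma_n^2)\sim\Pi_n,\tag{2.3}$$

where $\Pi_n$ is any exchangeable probability measure on $[0,\infty)^n$. We call the prior *independent* if $\Pi_n$ is a product measure. Global-local priors have $\sigma_i^2=\tau^2\lambda_i^2$ with i.i.d. local parameters $\lambda_i^2$. They are independent if $\tau$ is a tuning parameter, and hierarchical if $\tau$ has a hyperprior.

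Let $w_i=\sigma_i^2/(1+\sigma_i^2)$, which is usually written $1-\kappa_i$. The shrinkage weight is $\omega_i(x)=E(w_i\mid x)$, and the Bayes estimate is $T_i(x)=\omega_i(x)x_i$. For a fixed cut-off $c\in(0,1)$, the induced test is

$$\text{reject }H_{0i}\text{ if }\omega_i(X)>c.\tag{2.4}$$

Under (2.1), let $t_1$ and $t_2$ be its type I and type II error probabilities, and let $N(c)$ be its number of errors. Its Bayes risk is

$$R(c)=EN(c)=n\{(1-p)t_1+pt_2\}.$$

The test is *ABOS* if $R(c)/R^{BO}\to1$. We call it *ABOS in probability* if $N(c)/R^{BO}\to1$ in probability.

In the estimation problem the mean is a fixed vector $\theta_0$ in $l_0[s]$, the set of vectors with at most $s$ non-zero entries. Put

$$\mathrm{MSE}(s)=\sup_{\theta_0\in l_0[s]}E_{\theta_0}\|T(X)-\theta_0\|^2,\qquad V(s)=\sup_{\theta_0\in l_0[s]}E_{\theta_0}\sum_{i=1}^n\mathrm{Var}(\theta_i\mid X).$$

When $s\to\infty$ and $s=o(n)$, the minimax risk over $l_0[s]$ is $(2+o(1))s\log(n/s)$ (Donoho et al., 1992).

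**Definition 2.1.** A sequence of priors is *asymptotically minimax* if $\mathrm{MSE}(kq)\le(1+o(1))kq\zeta^2$ for every fixed $k>0$.

Ghosh and Chakrabarti (2015) proved this property, together with $V(kq)\lesssim q\ell$, when $\lambda_i^2$ has a fixed horseshoe-type density and $\tau\asymp p$.

## 3. Asymptotic Bayes Optimality of Asymptotically Minimax Independent Priors

We measure the posterior spread by an exponent $\gamma\in[1/2,1]$ such that

$$V(q)\le np^{\gamma-o(1)}.\tag{3.1}$$

A spread of the order of the minimax rate gives $\gamma=1$. At the other end, every prior (2.3) satisfies $V(q)\le\sqrt{n\,\mathrm{MSE}(q)}$ by Lemma A.1. So every asymptotically minimax prior satisfies (3.1) with $\gamma=1/2$.

**Theorem 3.1.** *Consider independent priors (2.3) that satisfy $\mathrm{MSE}(q)\le(1+o(1))q\zeta^2$ and (3.1). Then $t_1=o(p)$ for every $c\in(0,1)$. If $c<\gamma$, the test (2.4) is ABOS. If $c\ge\gamma$, then*

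$$\limsup_{n\to\infty}\frac{R(c)}{R^{BO}}\le\frac{2\Phi\big(\sqrt C/(1-c)\big)-1}{2\Phi(\sqrt C)-1}.\tag{3.2}$$

*Proof.* See Appendix. ∎

The reason is that the shrinkage weight must jump. To control the zero means, it must be as small as $p^{\gamma-o(1)}$ at the origin. To control the signals, it must be bounded away from zero just beyond $|x|=\zeta$. Prior mass at $w$ is amplified by the factor $e^{wx^2/2}$, which equals $p^{-w}$ at $|x|=\zeta$. Only mass at $w\ge\gamma-o(1)$ can therefore gain enough weight in time.

The next theorem shows that neither the condition $c<\gamma$ nor the bound (3.2) can be improved.

**Theorem 3.2.** *Let $c\in[1/2,1)$ and $1<u\le1/(1-c)$. There is an asymptotically minimax sequence of independent priors such that $V(kq)=o(np^c)$ for every $k>0$ and*

$$\lim_{n\to\infty}\frac{R(c)}{R^{BO}}=\frac{2\Phi(u\sqrt C)-1}{2\Phi(\sqrt C)-1}>1.$$

*For each $n$, the variance $\sigma_i^2$ has a density of horseshoe type.*

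*Proof.* See Appendix. ∎

Together the two theorems give the exact worst case. The largest value of $\limsup R(c)/R^{BO}$, over independent asymptotically minimax priors that satisfy (3.1), is

$$\begin{cases}1,&c<\gamma,\\[2pt] \beta\big(1/(1-c)\big)/\beta(1),&c\ge\gamma.\end{cases}$$

This is discontinuous at $c=\gamma$. When nothing is assumed about the spread, the discontinuity falls exactly at the customary cut-off. The cut-off $0.49$ is ABOS for every independent asymptotically minimax prior. At the cut-off $0.5$ the limiting risk ratio can be $\beta(2)/\beta(1)$, which tends to $2$ as $C\to0$.

**Remark 3.1.** The mixing density in Theorem 3.2 is the Strawderman–Berger density multiplied by a step function. Each prior in the sequence is continuous and tail robust, and belongs to the class of Ghosh and Chakrabarti (2015). The sequence escapes their theorem because the shape of the density changes with $n$, and not only its scale. For $c=1/2$ and $u=2$, the weight stays just below $1/2$ between about $\zeta$ and $2\zeta$. Halving an observation in this range does not raise the maximum risk to first order, but the test misses that signal.

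## 4. Asymptotic Bayes Optimality of Asymptotically Minimax Hierarchical Priors

A hierarchical prior has a threshold that depends on the data. Vectors drawn from (2.1) are not least favorable for estimation, since their large entries are cheap to estimate. The prior can spend this saving on false discoveries or on a higher threshold, and remain minimax. We show that a bound on the spread rules out the first possibility, and that adding monotonicity rules out the second.

### 4.1 Monotone Priors

Call a prior (2.3) *monotone* if each $\omega_i(x)$ is non-decreasing in every $|x_j|$. By Lemma A.3, a global-local prior is monotone for every hyperprior on $\tau$ if $\log\lambda_i^2$ has a log-concave density. This covers the three parameter beta normal mixtures, including the horseshoe, and the gamma and inverse-gamma mixtures.

**Theorem 4.1.** *Consider an asymptotically minimax sequence of monotone priors with $V(2q)=o(q\ell^2)$. Then the test (2.4) is ABOS in probability for every $c\in(0,1)$.*

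*Proof.* See Appendix. ∎

**Remark 4.1.** Suppose that the test is capped at $2q$ rejections, keeping those with the largest $|X_i|$. By the proof of Theorem 4.1, the cap is inactive with high probability. The loss of the capped test is at most $2q$ plus the number of signals. By uniform integrability, the capped test is ABOS in the original sense.

The spread allowed in Theorem 4.1 exceeds the minimax rate by almost a factor $\ell$. The horseshoe itself shows that it can be no larger.

**Theorem 4.2.** *For every $b_0>0$ there is a sequence of two-point hyperpriors on $\tau$ for which the horseshoe prior has the following properties.*

1. *It is monotone and asymptotically minimax.*
2. *$V(2q)\le b_0q\ell^2$ for all large $n$.*
3. *For every $c\in(0,1)$ there is $d>0$ such that $N(c)\ge(1+d)R^{BO}$ with high probability.*

*In particular, no fixed cut-off gives a test that is ABOS or ABOS in probability.*

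*Proof.* See Appendix. ∎

The hyperprior moves to a slightly larger $\tau$ once enough large signals have been seen to pay for the resulting false discoveries. The same kind of accounting lies behind the minimaxity of false discovery rate thresholding in Abramovich et al. (2006).

### 4.2 General Exchangeable Priors

Let $K=K(C)>1$ be the unique solution of $K^2\beta(K)=1$.

**Theorem 4.3.**

*(i) Every asymptotically minimax sequence of priors (2.3) satisfies, for each $c\in(0,1)$,*

$$\limsup_{n\to\infty}t_2\le\Big(\frac{6C}{\pi(1-c)^2}\Big)^{1/3}.$$

*(ii) There is an asymptotically minimax sequence of priors (2.3), with $V(kq)\lesssim q\sqrt\ell$ for every $k>0$, such that for each $c\in(0,1)$,*

$$t_1=o(p),\qquad t_2\to\beta(K),\qquad \frac{R(c)}{R^{BO}}\to\frac{\beta(K)}{\beta(1)}>1.$$

*These tests are not ABOS in probability either.*

*Proof.* See Appendix. ∎

As $C\to0$ we have $K\sim(\pi/(2C))^{1/6}$ and $\beta(K)\sim(2C/\pi)^{1/3}$, whereas $\beta(1)\sim(2C/\pi)^{1/2}$. The worst limiting type II error is therefore of exact order $C^{1/3}$, and the loss of efficiency is unbounded as the signals grow stronger.

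The prior in (ii) is built from a prior on the model size, as in Castillo and van der Vaart (2012). Its atom at zero is inessential, as Remark A.1 shows.

## 5. Discussion

For independent normal scale mixtures, an ABOS theorem needs no separate proof once the Bayes estimate is known to be exactly minimax. It suffices to lower the cut-off by any fixed amount from $1/2$, or to check (3.1) for some $\gamma>1/2$. For monotone hierarchical priors, Theorem 4.1 similarly reduces the testing problem, in probability, to bounds on the estimation risk and the spread. The three examples show that each additional hypothesis is needed.

Some questions remain. Theorem 4.1 does not control the expected loss of the uncapped test, which may be affected by rare events with very many rejections. Our examples are tuned to $n$ and $p$, and those of Section 4 also to $C$. They do not show that a fixed hyperprior such as the half-Cauchy fails. Finally, the two bounds in Theorem 4.3 differ by the factor $\{3/(1-c)^2\}^{1/3}$ as $C\to0$, and we do not know the exact constant.

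## Appendix

Throughout, $y=x^2/2$ and $y_i=x_i^2/2$. Under (2.1), the number of signals divided by $q$ is bounded in $L^2$. So bounds in probability on counts of signals pass to their expectations, up to $o(q)$. We use this without further comment.

**Lemma A.1.** *Every prior (2.3) has the following properties.*

*(a) For fixed $x_{-i}$, the posterior law of $w_i$ is proportional to $e^{wy_i}\nu(dw)$ for a finite measure $\nu$ on $[0,1)$ that does not depend on $x_i$. Hence $\omega_i$ is continuous and non-decreasing in $|x_i|$.*

*(b) If $|x_i|\ge|x_j|$, then $\omega_i(x)\ge\omega_j(x)$.*

*(c) $T$ is the gradient of a smooth convex function $F$, and*
$$\omega_i\le\mathrm{Var}(\theta_i\mid x)\le E(\theta_i^2\mid x)=\omega_i+x_i^2E(w_i^2\mid x)\le(1+x_i^2)\omega_i.$$

*(d) For every index set $I$,*
$$E_{\theta_0}\sum_{i\in I}\mathrm{Var}(\theta_i\mid X)\le\big(|I|\,E_{\theta_0}\|T-\theta_0\|^2\big)^{1/2}.$$

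*Proof.* The ratio of the $N(0,1+\sigma_j^2)$ density to $\phi$ is $(1-w_j)^{1/2}e^{w_jy_j}$. This gives (a). Put

$$F=\log\int\prod_j(1-w_j)^{1/2}e^{w_jy_j}\,d\Pi_n.$$

As a function of $(y_1,\dots,y_n)$, $F$ is symmetric and convex with gradient $\omega$. Comparing the gradients at a point and at its transposition gives $(\omega_i-\omega_j)(y_i-y_j)\ge0$. By symmetry, $\omega_i=\omega_j$ when $y_i=y_j$. This proves (b).

As a function of $x$, $F$ is convex with gradient $T$. Given $x$ and $w$, the law of $\theta_i$ is $N(w_ix_i,w_i)$. Hence

$$\mathrm{Var}(\theta_i\mid x)=\omega_i+x_i^2\mathrm{Var}(w_i\mid x)=\partial T_i/\partial x_i,$$

and (c) follows. Stein's identity gives $E_{\theta_0}\mathrm{Var}(\theta_i\mid X)=E_{\theta_0}[(T_i-\theta_{0i})Z_i]$. The Cauchy–Schwarz inequality then gives (d). ∎

Conversely, any non-zero $\nu$ with $\int(1-w)^{-1/2}\nu(dw)<\infty$ arises from an independent prior: give $w_i$ the law proportional to $(1-w)^{-1/2}\nu(dw)$.

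The next lemma concerns one coordinate, with the others held fixed. We drop the index $i$ and put

$$M(y)=\int e^{wy}\nu(dw),\qquad \rho=\int E(\theta^2\mid x)\phi(x)\,dx.$$

Note that $\omega=M'/M$ and $\omega(0)\le\rho$.

**Lemma A.2.**

*(a) Let $0<u<u'$ and $d>0$. If $\omega(u'\zeta)\le c$, then*
$$\omega(u\zeta)\le\omega(0)\,p^{-(c+d)u^2}+p^{\,d(u'^2-u^2)}.$$

*(b) If $x_0>0$ and $\omega(x_0)\ge c$, then $\rho\ge\frac13c^2x_0^4\,P(|Z|\ge x_0)$.*

*Proof.* (a) Put $y=u^2\ell$ and $y'=u'^2\ell$. Let $P_y$ be the law proportional to $e^{wy}\nu(dw)$. Since $M(y)\ge M(0)$,

$$E_y[w;\,w\le c+d]\le e^{(c+d)y}\omega(0).$$

We have $(\log M)'\le c$ on $[y,y']$, so $E_ye^{w(y'-y)}=M(y')/M(y)\le e^{c(y'-y)}$. Markov's inequality gives $P_y(w>c+d)\le e^{-d(y'-y)}$. Add the two bounds.

(b) Let $y\le y_0=x_0^2/2$. Since $0\le w\le1$,

$$E_yw^2=\frac{M''(y)}{M(y)}\ge e^{y-y_0}\frac{M''(y_0)}{M(y_0)}\ge c^2e^{y-y_0}.$$

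Therefore

$$\rho\ge c^2\int_{-x_0}^{x_0}x^2e^{y-y_0}\phi(x)\,dx=\tfrac23c^2x_0^3\phi(x_0).$$

Finally, $P(|Z|\ge x_0)\le2\phi(x_0)/x_0$. ∎

### Proof of Theorem 3.1

Let $r(\mu)$ be the risk of one coordinate with mean $\mu$, and put $r^*=\sup_\mu r(\mu)$. Then

$$(n-\lfloor q\rfloor)r(0)+\lfloor q\rfloor r^*\le\mathrm{MSE}(q)\le(1+o(1))q\zeta^2.\tag{A.1}$$

In particular, $r(0)\lesssim p\ell$ and $r^*\le(1+o(1))\zeta^2$.

Along any subsequence, and for $0\le a<1$ and $u>0$,

$$\limsup\omega(u\zeta)\le a\quad\Longrightarrow\quad\liminf r^*/\zeta^2\ge(1-a)^2u^2.\tag{A.2}$$

To see this, take $\mu=v\zeta$ with $0<v<u$. On the event $|Z|\le\sqrt\zeta$ we have $T(\mu+Z)\le(a+o(1))\mu$. So $r(\mu)\ge(1-a-o(1))^2v^2\zeta^2$, and we let $v\uparrow u$.

Let $x_c=\inf\{x\ge0:\omega(x)>c\}$ be the threshold of the test.

*Type I error.* For $0<u<1$,

$$\omega(u\zeta)^2u^2\zeta^2P(|Z|\ge u\zeta)\le r(0)\lesssim p\ell.$$

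Since $P(|Z|\ge u\zeta)=p^{u^2+o(1)}$, we get $\omega(u\zeta)\to0$. Hence $\liminf x_c/\zeta\ge1$.

Applying (A.2) with $a=0$ and letting $u\uparrow1$ gives $r^*\sim\zeta^2$. Then (A.1) gives $r(0)=o(p\ell)$. Since $r(0)\ge c^2E[Z^2;|Z|>x_c]$, it follows that $t_1=o(p)$.

*Type II error.* If $x_c>u\zeta$ along a subsequence, then (A.2) with $a=c$ gives $(1-c)u\le1$. So $\limsup x_c/\zeta\le1/(1-c)$. Together with (2.2), this proves (3.2).

Now let $c<\gamma$. Lemma A.1(c), used at $\theta_0=0$, gives

$$\omega(0)\le V(q)/n\le p^{\gamma-o(1)}.$$

Suppose that $x_c>u'\zeta$ along a subsequence, for some $u'>1$. Choose $u\in(1,u')$ and $d>0$ with $(c+d)u^2<\gamma$. By Lemma A.2(a), $\omega(u\zeta)\to0$ along this subsequence. Then (A.2) gives $\liminf r^*/\zeta^2\ge u^2>1$, a contradiction.

Thus $x_c\sim\zeta$ and $t_2\to\beta(1)$, so the test is ABOS. ∎

### Proof of Theorem 3.2

Let $U[a,b]$ denote the uniform probability measure on $[a,b]$. Put

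$$\eta=\ell^{-1/2},\qquad A=p^{c+\eta},\qquad B=A\,p^{(1-c)u^2}.$$

For large $n$, take the independent prior given by

$$\nu=U[0,p]+A\,U[c-\eta-p,\;c-\eta]+B\,U[0,1].$$

If $g$ is the density of $\nu$, then $\sigma_i^2$ has density proportional to $(1+t)^{-3/2}g(t/(1+t))$. This is of horseshoe type.

*The test.* Write $M=M_0+M_1+M_2$ for the contributions of the three components. At $|x|=v\zeta$, with $v>0$ fixed,

$$M_0\to1,\qquad M_1=p^{c(1-v^2)+o(1)},\qquad M_2/M_1=p^{(1-c)(u^2-v^2)+o(1)}.\tag{A.3}$$

If $1<v<u$, then $M_1$ dominates. Hence $\omega(v\zeta)\to c$, and for large $n$,

$$\omega(v\zeta)\le c-\eta+M_2/M_1<c.$$

Within the last component, the posterior law of $1-w$ is a truncated exponential with rate $y$. Its mean is at most $1/y$, so

$$1-\omega\le1/y+(M_0+M_1)/M_2.$$

Fix $\delta>0$. At $|x|=(u+\delta)\zeta$, the last ratio is at most a fixed positive power of $p$, by (A.3). Beyond this point its logarithmic derivative in $y$ is at most $c-(1-1/y)\le-(1-c)/2$. Therefore

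$$\sup_{|x|\ge(u+\delta)\zeta}|x|(1-\omega(x))\to0.\tag{A.4}$$

It follows that $x_c\sim u\zeta$. Hence $t_1=p^{u^2+o(1)}=o(p)$ and $t_2\to\beta(u)$, which gives the stated risk ratio.

*Non-zero means.* Let $0<\delta<u-1$. For $|x|\le(1+\delta)\zeta$ we have $|T(x)-x|\le(1+\delta)\zeta$. For $(1+\delta)\zeta\le|x|\le(u+\delta)\zeta$ we have $\omega\ge c-o(1)$, so

$$|T(x)-x|\le(1-c+o(1))(u+\delta)\zeta\le(1+\delta+o(1))\zeta.$$

With (A.4), and since $\delta$ is arbitrary, $\sup_x|T(x)-x|\le(1+o(1))\zeta$. Thus $r^*\le(1+o(1))\zeta^2$.

*Zero means.* Since $M\ge1$,

$$\omega\le p+\min(1,Ae^{cy})+\min(1,Be^y).$$

Put $s=1-1/\ell$. The condition $c\ge1/2$ gives $s/c\le2$, so

$$\min(1,Ae^{cy})^2\le(A^{1/c}e^y)^s.$$

Also $\min(1,Be^y)\le(Be^y)^s$. Both $A^{1/c}$ and $B$ are at most $p^{1+\eta}$, and

$$p^{(1+\eta)s}E\big[(1+Z^2)e^{sZ^2/2}\big]\lesssim p\,e^{-\sqrt\ell}\ell^{3/2}=o(p).$$

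Hence $r(0)=o(p)$. So $\mathrm{MSE}(kq)\le kqr^*+nr(0)\le(1+o(1))kq\zeta^2$.

The same bounds give $E[(1+Z^2)\omega(Z)]\lesssim p+A=o(p^c)$. Use Lemma A.1(c) for the zero means and Lemma A.1(d) for the others. This gives $V(kq)\le o(np^c)+O(q\zeta)=o(np^c)$. ∎

**Lemma A.3.** *Let $\sigma_i^2=\tau^2\lambda_i^2$, where the $\lambda_i^2$ are i.i.d. and $\tau>0$ is independent of them with any distribution. If $\log\lambda_i^2$ has a log-concave density, then the prior is monotone.*

*Proof.* Call a non-negative kernel $k$ TP$_2$ if $k(a,b)k(a',b')\ge k(a,b')k(a',b)$ whenever $a<a'$ and $b<b'$. Integrating the product of two TP$_2$ kernels over their common variable gives a TP$_2$ kernel (Karlin, 1968).

By log-concavity, the conditional density of $\log\sigma_i^2$ is TP$_2$ in $(\tau,\log\sigma_i^2)$. The kernel $(1-w_i)^{1/2}e^{w_iy}$ is TP$_2$ in $(\log\sigma_i^2,y)$. So

$$M_\tau(y)=E\big[(1-w_i)^{1/2}e^{w_iy}\mid\tau\big]$$

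is TP$_2$ in $(\tau,y)$. Consequently $\omega_\tau=M_\tau'/M_\tau$ is non-decreasing in $\tau$, and the posterior of $\tau$ is stochastically increasing in each $y_j$.

Since $\omega_i(x)=E[\omega_\tau(x_i)\mid x]$, this proves monotonicity in $|x_j|$ for $j\ne i$. The case $j=i$ is Lemma A.1(a). ∎

### Proof of Theorem 4.1

Work under (2.1). Let $\rho=\rho(X_{-1})$ be the quantity in Lemma A.2 for the first coordinate. Let $\mathcal B$ be the event that at most $2q$ of $\theta_2,\dots,\theta_n$ are non-zero. It has high probability.

At a fixed mean vector, exchangeability gives all zero coordinates the same expected posterior second moment. Therefore

$$E[\rho;\mathcal B]\le\frac{\mathrm{MSE}(2q)+V(2q)}{n-2q}=o(p\ell^2).\tag{A.5}$$

*Step 1: there are few false discoveries.* Given $X_{-1}$, let $x_c$ be the threshold for the first coordinate. If it is finite, apply Lemma A.2(b) with $x_0=\max(x_c,\zeta/2)$. By (A.5),

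$$P\big(\theta_1=0,\ \omega_1(X)>c,\ |X_1|\ge\zeta/2,\ \mathcal B\big)\lesssim\ell^{-2}E[\rho;\mathcal B]=o(p).$$

There are at most $2q$ signals with high probability. Hence only $o_P(q)$ true nulls with $|X_i|\ge\zeta/2$ are rejected.

Fix $u\in(1/2,1)$. The number of true nulls with $|X_i|\ge u\zeta$ is binomial with mean $np^{u^2+o(1)}$, which is of larger order than $q$. With high probability one of them is therefore retained. By Lemma A.1(b), no hypothesis with $|X_i|\le u\zeta$ is then rejected.

So there are $o_P(q)$ false discoveries in all, and at least $q\beta(u)-o_P(q)$ missed signals.

*Step 2: the weights are not small just above $\zeta$.* Fix $\delta\in(0,1/10)$ with $c(1+5\delta)^2<1$. Put

$$\mu_j=(1+j\delta)\zeta,\qquad k=\tfrac12\{\beta(1+3\delta)-\beta(1+2\delta)\},\qquad m=\lfloor kq\rfloor.$$

For a set $I$ of $m$ indices, let $X^\mu=\mu1_I+(Z_1,\dots,Z_n)$ and $\Psi(\mu)=F(X^\mu)$. The function $\Psi$ is convex, with $\Psi'(\mu)=\sum_{i\in I}T_i(X^\mu)$. We control its derivative through the concentration of its values, a standard device for log-partition functions.

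Minimaxity and the Cauchy–Schwarz inequality give

$$E\Psi'(\mu_1)\ge m\mu_1-\sqrt{m\,\mathrm{MSE}(kq)}\ge(\delta-o(1))m\zeta.$$

For $j=1,2$, the Gaussian Poincaré inequality gives

$$\mathrm{Var}\,\Psi(\mu_j)\le E\|T(X^{\mu_j})\|^2\le2\,\mathrm{MSE}(kq)+2m\mu_j^2\lesssim m\zeta^2.$$

Using convexity twice,

$$\Psi'(\mu_2)\ge\frac{\Psi(\mu_2)-\Psi(\mu_1)}{\delta\zeta}\ge E\Psi'(\mu_1)-O_P(\sqrt m).$$

On the other hand, $\Psi'(\mu_2)\le\mu_2\sum_{i\in I}\omega_i(X^{\mu_2})+\sum_{i\in I}|Z_i|$. Hence, with high probability,

$$\sum_{i\in I}\omega_i(X^{\mu_2})\ge\delta m/2.\tag{A.6}$$

By exchangeability, the probability of (A.6) does not depend on $I$.

Return to (2.1). With high probability at least $m$ means satisfy $\mu_2\le|\theta_i|\le\mu_3$. Condition on such a $\theta$, and let $I$ consist of $m$ of these indices. The law of $|\mu+Z|$ is stochastically increasing in $|\mu|$, so the vector $(|X_i|)_i$ stochastically dominates $(|X_i^{\mu_2}|)_i$. By monotonicity of the prior, (A.6) holds with high probability with $X$ in place of $X^{\mu_2}$.

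Only $o_P(m)$ indices in $I$ have $|X_i|>\mu_4$. So with high probability some index with $|X_i|\le\mu_4$ has $\omega_i(X)\ge\delta/4$. By Lemma A.1(b), with high probability

$$\omega_j(X)\ge\delta/4\quad\text{for all }j\text{ with }|X_j|\ge\mu_4.\tag{A.7}$$

*Step 3: the weights jump above $c$.* Let $\mathcal D_j=\{\theta_j\ne0,\ \mu_4\le|X_j|\le\mu_5\}$. By (A.7), the expected number of $j$ for which $\mathcal D_j$ occurs and $\omega_j(X)<\delta/4$ is $o(q)$.

The event $\mathcal D_1$ is independent of $X_{-1}$, and $\omega_1$ is non-decreasing in $|x_1|$. Therefore

$$P(\mathcal D_1)\,P\big(\omega_1(\mu_5,X_{-1})<\delta/4\big)=o(p).$$

Since $P(\mathcal D_1)\asymp p$, we have $\omega_1(\mu_5,X_{-1})\ge\delta/4$ with high probability. By (A.5), also $\omega_1(0,X_{-1})\le\rho\le p\ell^2$ with high probability.

Apply Lemma A.2(a) with $u=1+5\delta$, $u'=1+6\delta$, and $d$ so small that $(c+d)u^2<1$. For large $n$, the two bounds just obtained are incompatible with $\omega_1(\mu_6,X_{-1})\le c$. Hence $\omega_1(\mu_6,X_{-1})>c$ with high probability.

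The expected number of missed signals with $|X_i|\ge\mu_6$ is therefore $o(q)$. Combined with Step 1, this gives

$$q\beta(u_0)-o_P(q)\le N(c)\le q\beta(1+6\delta)+o_P(q)$$

for every $u_0\in(1/2,1)$. Let $u_0\uparrow1$ and $\delta\downarrow0$, and use (2.2). ∎

The next lemma collects estimates for the horseshoe with fixed $\tau$. They are of the kind developed by van der Pas et al. (2014, 2017). Put $h=e^y/(1+y)$ and $g_\tau=\min(1,\tau h)$, and regard these also as functions of $x$.

**Lemma A.4.** *For the horseshoe, uniformly in $\tau\le1/2$ and $y>0$,*

$$|M_\tau-1|\lesssim\tau h,\qquad M_\tau\asymp1+\tau h,\qquad\omega_\tau\asymp g_\tau,\qquad1-\omega_\tau\lesssim\frac1{1+\tau h}+\frac1y.\tag{A.8}$$

*If $\log(1/\tau)\sim\ell$, then for large $n$, for $j=0,1,2$, and with absolute constants,*

$$P(\tau h(Z)\ge1)\asymp\tau\ell^{-3/2},\qquad E[Z^{2j}g_\tau(Z)^2]\lesssim\tau\ell^{j-3/2},\qquad E[(1+Z^2)g_\tau(Z)]\lesssim\tau\sqrt\ell.\tag{A.9}$$

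*Proof.* A change of variables gives $M_\tau(y)=\int_0^1e^{wy}\nu_\tau(dw)$, where

$$\nu_\tau(dw)=\frac\tau\pi\,\frac{w^{-1/2}}{\tau^2+(1-\tau^2)w}\,dw.$$

This density is $\lesssim\tau w^{-3/2}$ on $(0,1)$ and $\gtrsim\tau$ on $[1/2,1)$. Hence $M_\tau'\asymp\tau h$.

For a half-Cauchy variable $\lambda$, we have $M_\tau(0)=E(1+\tau^2\lambda^2)^{-1/2}$. This is bounded away from zero, and $0\le1-M_\tau(0)\le E\min(1,\tau^2\lambda^2)\lesssim\tau$. Integrating $M_\tau'$ gives the first bound in (A.8). The second and third follow, since $M_\tau\ge\max\{M_\tau(0),M_\tau'\}$.

The fourth bound is trivial for $y<2$. For $y\ge2$, split the range of $w$ at $1/y$ and $1/2$ to get

$$\int(1-w)e^{wy}\nu_\tau(dw)\lesssim1+\tau\sqrt y\,e^{y/2}+\tau e^y/y^2\lesssim1+\tau h/y.$$

Dividing by $M_\tau$ completes the proof of (A.8).

Let $x_\tau>0$ solve $\tau h=1$. Then $x_\tau\sim\zeta$ and $\phi(x_\tau)\asymp\tau/\ell$. Gaussian tail estimates give

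$$E[Z^{2j};|Z|\ge x_\tau]\asymp\tau\ell^{j-3/2}.$$

The range $|Z|<x_\tau$ contributes $O(\tau^2x_\tau^{2j-5}e^{x_\tau^2/2})=O(\tau\ell^{j-3/2})$ to the second expression in (A.9). It contributes $O(\tau x_\tau)$ to the third. ∎

### Proof of Theorem 4.2

*Construction.* Let $b>0$ be a small constant, and put

$$\tau_1=p,\qquad\tau_2=bp\ell^{3/2},\qquad D=\log(\tau_2/\tau_1),\qquad\alpha=\tfrac14(1-\beta(1)).$$

Then $D\asymp\log\ell\to\infty$. Let $f=\log(M_{\tau_2}/M_{\tau_1})$, regarded as a function of $x$. Give $\tau_2$ the prior odds

$$\exp\{-nEf(Z)-2\alpha qD\}$$

against $\tau_1$. The prior is monotone by Lemma A.3. Let $\pi_1$ and $\pi_2$ be the posterior probabilities of $\tau_1$ and $\tau_2$.

By (A.8), $f=\log\{(1+\tau_2h)/(1+\tau_1h)\}+O(1)$. So, uniformly in $x$,

$$D\,1\{\tau_1h\ge1\}-o(D)\le f\le D\,1\{\tau_2h\ge D\}+o(D).\tag{A.10}$$

The first two bounds in (A.8) also give $|f|\lesssim Dg_{\tau_2}$. By (A.9), $Ef(Z)^2\lesssim D^2p$, and in particular $Ef(Z)\to0$.

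Let $\theta_0\in l_0[kq]$ have support $I$. Apply Chebyshev's inequality to the zero coordinates. Uniformly in $\theta_0$, this gives

$$\log\frac{\pi_2}{\pi_1}=\sum_{i\in I}f(X_i)-2\alpha qD+o_P(qD).\tag{A.11}$$

*Minimaxity.* Let $G$ be the number of $i\in I$ with $\tau_2h(X_i)\ge D$. By (A.10) and (A.11),

$$\sup_{\theta_0\in l_0[kq]}E_{\theta_0}\big[\pi_2\,1\{G\le\alpha q\}\big]\to0.\tag{A.12}$$

Let $T_\tau$ be the Bayes estimate for fixed $\tau$, and let $Q_j=\|T_{\tau_j}(X)-\theta_0\|^2$. By (A.8), for every $\delta>0$, $|T_{\tau_j}(x)-x|\to0$ uniformly on $|x|\ge(1+\delta)\zeta$. Hence

$$\sup_x|T_{\tau_j}(x)-x|\le(1+o(1))\zeta.$$

On the set $\{\tau_2h\ge D\}$, (A.8) gives the better bound $|T_{\tau_2}(x)-x|=o(\zeta)$, again uniformly.

By (A.9), the zero coordinates contribute $o(q\zeta^2)$ to $EQ_1$. Their contribution to $Q_2$ has mean at most $C_0bq\zeta^2$ for an absolute constant $C_0$. It has variance $O(q\ell^2)$, so its standard deviation is $o(q\zeta^2)$.

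Choose $b\le\alpha/C_0$. Then

$$Q_1\le|I|\zeta^2+\Delta,\qquad Q_2\le(|I|-G+\alpha q)\zeta^2+\Delta,$$

where $\Delta\ge0$ and $E\Delta=o(q\zeta^2)$ uniformly in $\theta_0$. By convexity of the loss,

$$\|T-\theta_0\|^2\le\pi_1Q_1+\pi_2Q_2\le|I|\zeta^2+\alpha q\zeta^2\,\pi_2\,1\{G\le\alpha q\}+\Delta.$$

Asymptotic minimaxity follows from (A.12).

*Spread.* We have $\omega_i(X)\lesssim g_{\tau_2}(X_i)$. By Lemma A.1(c) and (A.9), the zero coordinates contribute at most an absolute multiple of $bq\ell^2$ to $V(2q)$. By Lemma A.1(d), the others contribute $O(q\zeta)$. So $V(2q)\le b_0q\ell^2$ for large $n$, provided $b$ is small enough.

*Testing.* Under (2.1), the number of signals with $\tau_1h(X_i)\ge1$ is $(4\alpha+o_P(1))q$. By (A.10) and (A.11), $\pi_2\to1$ in probability.

By (A.8) there is a constant $A_c\ge1$ such that, for large $n$, $\omega_{\tau_2}\ge(1+c)/2$ whenever $\tau_2h\ge A_c$. With high probability every coordinate with $\tau_2h(X_i)\ge A_c$ is therefore rejected. By (A.9), applied to $\tau_2/A_c$, the number of true nulls among these is binomial with mean of order $bq/A_c$.

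Finally, for each $u<1$, $g_{\tau_2}\to0$ uniformly on $|x|\le u\zeta$. So at least $q\beta(1)-o_P(q)$ signals are missed. Adding the two kinds of error proves property 3. ∎

### Proof of Theorem 4.3

**Part (i).** Fix $k>1$, and let $\mathcal A$ be the event that there are at most $kq$ signals. Write $P_1$ and $E_1$ for probability and expectation under (2.1), given $\theta_1\ne0$. Then $P_1(\mathcal A)\to1$. By exchangeability,

$$E_1[(T_1-\theta_1)^2;\mathcal A]\le\mathrm{MSE}(kq)/q\le(k+o(1))\zeta^2.$$

On the event $\mathcal E=\mathcal A\cap\{\omega_1\le c\}$ we have $|T_1-\theta_1|\ge(1-c)|\theta_1|-|Z_1|$. Put $\xi=\theta_1/\psi$, which is standard normal under $P_1$. It follows that

$$(1-c)^2E_1[\xi^2;\mathcal E]\le kC+o(1).$$

The $v$-quantile of $|\xi|$ is at least $v\sqrt{\pi/2}$. Hence $E_1[\xi^2;\mathcal E]\ge\frac\pi6P_1(\mathcal E)^3$. Since $P_1(\mathcal E)=t_2-o(1)$, the claim follows on letting $k\downarrow1$.

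**Part (ii).** *Construction.* Put $m_0=\lceil(1-K^{-2})q\rceil$ and $m_1=\lfloor q\rfloor$, and define

$$J(j)=(K^2-1)\,\ell\,\big(\min(j,m_1)-m_0\big)_+.$$

The function $J$ is non-decreasing, and $0\le J\le m_0\ell$.

Draw a set $S\subset\{1,\dots,n\}$ with probability proportional to $(p/\ell)^{|S|}e^{-J(|S|)}$. Set $w_i=0$ for $i\notin S$. For $i\in S$, draw the $w_i$ independently from the Strawderman–Berger density $\frac12(1-w)^{-1/2}$. Then

$$P(S\mid x)\propto e^{-J(|S|)}\prod_{i\in S}\Lambda_i,\qquad\Lambda_i=\frac p\ell\cdot\frac{e^{y_i}-1}{2y_i}.$$

Given $S\setminus\{i\}$, the posterior odds of $i\in S$ are $p^{K^2-1}\Lambda_i$ if $m_0\le|S\setminus\{i\}|<m_1$, and $\Lambda_i$ otherwise. In particular,

$$\omega_i\le P(i\in S\mid x)\le\min(1,\Lambda_i).\tag{A.13}$$

Given $S$ with $i\in S$, the posterior mean of $1-w_i$ is at most $1/y_i$.

*Zero means.* At a zero mean, $E\Lambda_i=p/\ell$. By (A.13), $t_1\le p/(c\ell)=o(p)$. Also, the expected number of zero means in a posterior draw of $S$ is at most $q/\ell$.

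Splitting at $|X_i|=2\zeta$ gives $E[(1+X_i^2)\min(1,\Lambda_i)]=O(p)$. So the zero means contribute $O(q)$ to both the risk and the spread.

*Non-zero means.* Let $\theta_0\in l_0[kq]$ have support $I$, and put

$$H(S)=\sum_{i\in I\setminus S}(\log\Lambda_i)_+.$$

Uniformly in $x_i$ we have $y_i\le(1+o(1))\{\ell+(\log\Lambda_i)_+\}$. Hence, by Jensen's inequality,

$$\sum_{i\in I}(T_i-x_i)^2\le E\Big[\sum_{i\in I\setminus S}x_i^2\,\Big|\,x\Big]+2|I|\le(2+o(1))\,E\big[\ell|I\setminus S|+H(S)\mid x\big]+2|I|.\tag{A.14}$$

We bound $H$ in two ways. First, adding one index to a set of size less than $m_0$ does not change $J$. So $P(i\notin S,\,|S|<m_0\mid x)\le1/\Lambda_i$, and therefore

$$E[H(S);\,|S|<m_0\mid x]\le|I|.$$

Second, let $S^*=S\cup\{i\in I:\Lambda_i>1\}$. Then $P(S\mid x)\,e^{H(S)-m_0\ell}\le P(S^*\mid x)$. The map $S\mapsto S^*$ is at most $2^{|I|}$-to-one. So $E[e^{H(S)-m_0\ell}\mid x]\le2^{|I|}$, and Jensen's inequality gives

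$$E[(H(S)-m_0\ell)_+\mid x]\le|I|+1.$$

Now use the inequality

$$H\le H\,1\{|S|<m_0\}+(H-m_0\ell)_++\ell|S|$$

and the identity $|I\setminus S|+|S|=|I|+|S\setminus I|$. They give

$$E\big[\ell|I\setminus S|+H(S)\mid x\big]\le\ell|I|+\ell\,E[\,|S\setminus I|\mid x]+2|I|+1.$$

The expectation of the right side under $\theta_0$ is at most $kq\ell+O(q)$. By (A.14), the triangle inequality and the bound for the zero means,

$$\mathrm{MSE}(kq)\le(1+o(1))kq\zeta^2.$$

Lemma A.1(d) then gives $V(kq)\lesssim q\sqrt\ell$.

*Type II error.* Work under (2.1), with $S$ drawn from the posterior. Fix a small $\delta>0$. Let $I_+$ be the set of signals with $|X_i|\ge(K+\delta)\zeta$, and let $I_-$ be the set of signals with $|X_i|\le(K-\delta)\zeta$.

The quantity $p^{K^2-1}\Lambda_i$ tends to infinity uniformly on $I_+$, and to zero uniformly on $I_-$. On $I_+$, both $P(i\in S\mid X)$ and $\omega_i$ therefore tend to one uniformly. Hence $\limsup t_2\le\beta(K+\delta)$ and

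$$|S\cap I_+|=q\{1-\beta(K+\delta)\}+o_P(q).$$

By (A.13), $S$ contains $o_P(q)$ true nulls and $o_P(q)$ of the signals with $|X_i|\le\zeta/2$. There are $q\beta(1/2)+o_P(q)$ such signals, out of $q+o_P(q)$ in all. So $|S|\le m_1$ with high probability, and two cases remain.

- On the event $m_0<|S|\le m_1$, use the bound $P(i\in S,\ m_0<|S|\le m_1\mid X)\le p^{K^2-1}\Lambda_i$. It shows that $|S\cap I_-|=o_P(q)$ on this event.
- On the event $|S|\le m_0$, we have $|S\cap I_-|\le m_0-|S\cap I_+|$. The equation $K^2\beta(K)=1$ gives $m_0\sim q\{1-\beta(K)\}$.

Combining the two cases,

$$E|S\cap I_-|\le q\{\beta(K+\delta)-\beta(K)+o(1)\}.$$

By (A.13), the expected number of rejections in $I_-$ is at most $E|S\cap I_-|/c$. Thus

$$\liminf t_2\ge\beta(K-\delta)-\frac{\beta(K+\delta)-\beta(K)}c.$$

Letting $\delta\downarrow0$ gives $t_2\to\beta(K)$. The risk ratio follows from (2.2). If the test were ABOS in probability, we would have $\limsup t_2\le\beta(1)<\beta(K)$, which is impossible. ∎

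**Remark A.1.** The last prior can be made continuous. Replace $1-w_i$ by $a^2(1-w_i)$, where $0<a<1$, so that every $\sigma_i$ is positive. The new weights and estimates satisfy

$$1-\tilde\omega_i(x)=a^2\{1-\omega_i(ax)\},\qquad x-\tilde T(x)=a\{ax-T(ax)\}.$$

For fixed $n$, the vector $x-T(x)$ and the posterior variances are bounded, and $l_0[s]$ is invariant under scaling. So $\mathrm{MSE}(s)$ and $V(s)$ converge to their original values as $a\uparrow1$, for each $s\le n$. The error probabilities also converge, because $\omega_i$ is continuous and strictly increasing in $|x_i|$. Letting $a=a_n\uparrow1$ fast enough preserves all the conclusions of Theorem 4.3(ii).

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653.

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

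Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39, 1551–1579.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40, 2069–2101.

Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. *Bayesian Anal.* 8, 111–132.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54, 41–81.

Ghosh, P. and Chakrabarti, A. (2015). Asymptotic minimaxity, optimal posterior concentration and asymptotic Bayes optimality of horseshoe-type priors under sparsity. arXiv:1510.01307.

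Ghosh, P., Tang, X., Ghosh, M. and Chakrabarti, A. (2016). Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. *Bayesian Anal.* 11, 753–796.

Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global–local priors. arXiv:2610.24352.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Paul, S. and Chakrabarti, A. (2022). Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem. arXiv:2211.02472.

Paul, S., Ghosh, P. and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.

Salomond, J.-B. (2017). Risk quantification for the thresholding rule for multiple testing using Gaussian scale mixtures. arXiv preprint.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307.

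Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.* 8, 2585–2618.

van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electron. J. Stat.* 10, 976–1000.

van der Pas, S. L., Szabó, B. and van der Vaart, A. W. (2017). Adaptive posterior contraction rates for the horseshoe. *Electron. J. Stat.* 11, 3196–3225.
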